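# Simultaneous Messages for Lagrangean Decomposition: Monotone Ascent to the Exact Optimum with Nearly Tight Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

In the dual ascent framework of Swoboda, Kuske and Savchynskyy, admissible messages never decrease the lower bound of a Lagrangean decomposition. We determine how far and how fast the bound can rise when two factors may send such messages to each other at the same time. For every problem in the framework, and every start at which no constraint is tied in both of its factors, finitely many exchanges lead monotonically to an exact optimum of the relaxation. With $N$ scalar constraints and an optimum within $\ell_\infty$-distance $R$, accuracy $\varepsilon$ takes $\tilde O(N^2R/\varepsilon)$ exchanges, which is optimal up to logarithmic factors. These two upper bounds assert that a schedule exists. We also give an explicit local randomized rule that needs $\tilde O(N^3R^2/\varepsilon^2)$ exchanges. With one sender at a time, every schedule can fail from the same starts.

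## 1. Introduction

Many inference problems in vision and learning split into small combinatorial subproblems tied together by linear constraints. Dualizing the constraints gives a lower bound, which message passing raises by moving costs between neighboring subproblems.

Swoboda, Kuske and Savchynskyy [1] formulated this approach for a broad class of linear programs. Their Theorem 1 states that admissible messages never lower the bound. Their Theorem 2 describes points, possibly suboptimal, at which the bound stops rising. Neither result says whether the optimum can be reached, or at what cost. We answer both questions after one change to the framework: messages may be sent simultaneously.

**Related Work.** Guarantees for monotone message passing on general problems concern local consistency. This holds for TRW-S [2], max-sum diffusion [3] and the relative interior rule [4]. Voráček and Werner [5] proved that diffusion and pairwise max-marginal averaging converge to a fixed point, with updates below $\varepsilon$ after $O(1/\varepsilon)$ iterations. That fixed point need not be optimal. Lange and Swoboda [6] apply min-marginal averaging to 0–1 programs. Abbas and Swoboda [7] show that a parallel version with deferred messages is monotone, and note that it can get stuck. Our Lemma 1 uses the same mechanism.

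Published ways of reaching the optimum give up monotonicity or use other kinds of steps. Subgradient methods [8] are not monotone. Smoothing [9, 10] changes the objective. The $\epsilon$-descent method [11] solves an auxiliary problem for a joint direction. The monotone line searches of [12] use directions that are dense in the sphere.

Two ideas come from other fields. Jumping to the opposite side of a level set is the over-relaxation move of Monte Carlo simulation [13, 14]. Bounding path lengths by the growth of a reachable volume was done for polyhedra in [15], and axis-parallel isoperimetry appears in the analysis of coordinate hit-and-run [16].

**Contribution.** For the whole problem class of [1] we:

(i) Strengthen monotonicity to monotone arrival at an exact optimum, with explicit bounds on the number of messages, from every start without a double tie (Theorem 1).

(ii) Show that our bound for accuracy $\varepsilon$ is optimal up to logarithmic factors (Theorem 2).

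(iii) Give a local monotone algorithm with a polynomial rate and, for a small enough parameter, linear convergence (Theorem 3).

(iv) Show that no choice of parameters gives the algorithm of [1] these guarantees (Proposition 2).

Proofs are collected in the supplementary material.

**Notation.** We write $e_s$ for a unit vector and $[\![\cdot]\!]$ for the indicator of a statement. A *box* is a product of compact intervals, which may be single points. Logarithms are natural and arithmetic is exact.

## 2. Integer-Relaxed Pairwise-Separable Linear Programs

We list the coupling constraints of [1] row by row.

**Definition 1 (IRPS-LP [1]).** Each *factor* $i$ has a nonempty set $X_i\subseteq\{0,1\}^{d_i}$ and a cost vector $\theta_i$. Each *constraint* $s\in\{1,\dots,N\}$ joins two distinct factors $i(s)$ and $j(s)$. For each of these two factors $i$, it has a linear form $y_{is}$ with 0/1 coefficients that takes values in $\{0,1\}$ on $X_i$. The problem is

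$$\min_{\mu_i\in\operatorname{conv}X_i}\ \sum_i\langle\theta_i,\mu_i\rangle\quad\text{s.t.}\quad \operatorname{res}_s(\mu):=y_{i(s)s}(\mu_{i(s)})-y_{j(s)s}(\mu_{j(s)})=0\quad\forall s.\tag{1}$$

We assume that (1) is feasible and that no $y_{is}$ is constant on $X_i$. The second assumption loses nothing. If a form is constant, delete the configurations of the other factor that disagree with it, drop the constraint, and repeat. Let $d$ be the largest number of constraints at one factor.

**Example 1 (MAP-inference).** A pairwise conditional random field has one factor per node $u$ and one per edge $uv$. Their configurations are indicator vectors of labels and of label pairs. The constraints equate the marginals of $\mu_{uv}$ with $\mu_u$ and $\mu_v$.

**Example 2 (Multicut).** Each edge $e$ of a graph has a factor $\{0,1\}$ with cost $\theta_e$. Each triangle has a cost-free factor $\{000,011,101,110,111\}$, whose coordinates are equated with its three edges.

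## 3. Dual Problem and Simultaneous Messages

For $\phi\in\mathbb R^N$, the reparametrized costs and the lower bound are

$$\theta_i^\phi(x_i)=\langle\theta_i,x_i\rangle+\sum_{s:\,i(s)=i}\phi_sy_{is}(x_i)-\sum_{s:\,j(s)=i}\phi_sy_{is}(x_i),\qquad D(\phi)=\sum_i\min_{X_i}\theta_i^\phi .$$

The maximum $D^*$ of $D$ is attained and equals the value of (1). The *gap* $G=D^*-D$ is convex, piecewise linear and 1-Lipschitz in each coordinate. The *min-marginal difference* of factor $i$ at constraint $s$ is

$$m_{is}=\min\{\theta_i^\phi(x_i):y_{is}(x_i)=1\}-\min\{\theta_i^\phi(x_i):y_{is}(x_i)=0\}.$$

**Definition 2 (Admissible message [1]).** A vector $(\Delta_{is})_s$, indexed by the constraints at factor $i$, is *admissible* if some minimizer $x_i^*$ of $\theta_i^\phi$ has two properties:

- $\Delta_{is}\ge0$ where $y_{is}(x_i^*)=1$, and $\Delta_{is}\le0$ where $y_{is}(x_i^*)=0$;
- $x_i^*$ also minimizes $\theta_i^\phi+\sum_s\Delta_{is}y_{is}$.

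**Simultaneous Messages.** In a *round*, every factor chooses an admissible message, possibly zero, for the same $\phi$. Then all are applied:

$$\phi_s\leftarrow\phi_s+\Delta_{i(s)s}-\Delta_{j(s)s}.$$

**Lemma 1.** *A round never decreases $D$, and its messages satisfy $|\Delta_{is}|\le|m_{is}|$. Every run of Algorithm 2 of [1] is a sequence of rounds with one sender each.*

This contains Theorem 1 of [1]. For our upper bounds, only the smallest rounds with two senders are needed. Fix $s$ and write $m=m_{i(s)s}$ and $m'=m_{j(s)s}$. An *exchange* on $s$ with weights $\omega,\omega'\in[0,1]$ uses $\Delta_{i(s)s}=-\omega m$ and $\Delta_{j(s)s}=-\omega'm'$, with all other entries zero.

**Lemma 2.** *An exchange is a round. As a function of $t$,*

$$G(\phi+te_s)=\mathrm{const}+\max\Big\{\Big|t-\frac{m'-m}2\Big|,\ \frac{|m+m'|}2\Big\}.\tag{2}$$

*The points obtained by one exchange on $s$ are exactly the points $\phi+te_s$ whose gap is at most $G(\phi)$.*

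The weights $\omega=\omega'=\frac12$ average the two differences. The weights $\omega=\omega'=1$ swap them and leave $D$ unchanged.

**Double Ties.** Constraint $s$ has a *double tie* if $m=m'=0$. The *margin* of a start $\phi^0$ is

$$\gamma=\min_s\max\{|m_{i(s)s}|,|m_{j(s)s}|\}.$$

It is positive exactly when there is no double tie. For example, it is positive if one factor of each constraint has a unique minimizer.

**Lemma 3 (Opening sweep).** *Let $0<h\le\gamma/d$. There is an axis-parallel cube $C$ of side $h$, with vertex $\phi^0$, such that every point of $C$ is reached from $\phi^0$ by one exchange on each constraint.*

## 4. Reaching the Optimum

Fix a non-optimal start $\phi^0$ with $\gamma>0$. Let $R$ be such that $\Omega=\phi^0+[-R,R]^N$ contains a maximizer of $D$. Put $h=\min\{\gamma/d,R\}$ and $G_0=G(\phi^0)\le NR$.

We also need a condition number. Hoffman's theorem [17] says that for every matrix $Q$ there is a constant $H$ with
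$\operatorname{dist}_2(\phi,\{\phi':Q\phi'\le b\})\le H\|(Q\phi-b)_+\|_\infty$
for all $\phi$ and all $b$ for which the set is nonempty. The set $Z$ of maximizers of $D$ is described by the inequalities $\sum_i\theta_i^\phi(x_i)\ge D^*$, one for each joint configuration. Adding coordinate bounds, we obtain $H\ge1$, independent of the costs, such that

$$\operatorname{dist}_2(\phi,Z\cap B)\le H\,G(\phi)\quad\text{for every box $B$ meeting $Z$ and all }\phi\in B.\tag{3}$$

For $0<\varepsilon<G_0$ define

$$K=N\min\Big\{H,\frac{2R}\varepsilon\Big\},\qquad \Lambda=\log\frac{2R}h+2\log\frac{G_0}\varepsilon .$$

**Theorem 1.** *For every IRPS-LP and every start without a double tie:*

*(a) some sequence of at most $N+\lceil4KN\Lambda\rceil$ exchanges reaches $G\le\varepsilon$;*

*(b) some sequence of at most $2N+11N^2H\log(1000N^4H^3R/h)$ exchanges reaches $G=0$.*

*The lower bound is non-decreasing along both sequences.*

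The proof follows the set of reachable points and shows that some constraint always enlarges its weighted volume by a definite factor. For (b), a second weight forces this set onto faces of smaller and smaller dimension that contain an optimum.

Part (a) gives $O(N^2R\Lambda/\varepsilon)$ exchanges, however many configurations the factors have. This is nearly best possible, even if arbitrary rounds are allowed.

**Theorem 2.** *For all integers $k,M\ge1$ there is an IRPS-LP with $N=(3k+2)M$ constraints and at most four variables per factor, and a start without a double tie, with the following properties. One can take $R=1$. For $\varepsilon=M3^{-k}/8$ one has $\Lambda=O(k)$, and every sequence of rounds that reaches $G\le\varepsilon$ changes individual dual variables at least*

$$\frac{N^2R}{128\,(3k+2)^2\,\varepsilon}$$

*times. Here $k\le\log(NR/\varepsilon)$.*

For $M=1$ this bound is $3^k/16$, which is exponential in $N$. Hence the condition number cannot be removed from Theorem 1(b).

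## 5. Message Passing Algorithm

Theorem 1 does not say how to find its weights. Algorithm 1 chooses them from local information and pays $K^2$ in place of $K$. Let $\Omega_s=[\phi_s^0-R,\phi_s^0+R]$.

> **Algorithm 1: Random exchanges** (parameter $\eta>0$)
>
> 1. Move to a uniformly random point of $C$ by the opening sweep.
> 2. Repeat:
>    - Draw a constraint $s$ uniformly and compute $m,m'$.
>    - Let $c$ be the point of $\Omega_s$ nearest to $\phi_s+(m'-m)/2$.
>    - Let $r=|\phi_s-c|/(1+\eta)$.
>    - Set $\phi_s$ to a uniformly random element of $\{c-r,c+r\}\cap\Omega_s$.

An iteration needs two constrained minimizations in each of two factors. Away from the boundary of $\Omega$, it is an exchange with $\omega=\omega'$, where a fair coin picks the weight $\frac{\eta}{2+2\eta}$ or $1-\frac{\eta}{2+2\eta}$.

**Theorem 3.** *Every iteration of Algorithm 1 is an exchange, so $D$ never decreases. If $\eta\le1/(16K^2)$, the point $\phi^{(T)}$ after $T$ iterations satisfies*

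$$\Pr\big[G(\phi^{(T)})>\varepsilon\big]\le\exp(2N\Lambda-\eta T/2).$$

*If $\eta\le1/(16N^2H^2)$, then almost surely $G(\phi^{(T)})\le G_0e^{-\eta T/(16N)}$ for all large $T$.*

### 5.1. Parameter Selection for Algorithm 1

The choice $\eta=\varepsilon^2/(64N^2R^2)$ needs no knowledge of $H$. It gives $G\le\varepsilon$ with probability at least $1-\zeta$ once

$$T\ge128\,\frac{N^2R^2}{\varepsilon^2}\Big(2N\Lambda+\log\frac1\zeta\Big).$$

For an error of $\delta$ per constraint, that is $\varepsilon=\delta N$, we have $\Lambda\le\log(2R/h)+2\log(R/\delta)$. The average number of exchanges per constraint is then $O(\Lambda R/\delta)$ in Theorem 1(a) and $O(\Lambda R^2/\delta^2)$ in Theorem 3, for fixed $\zeta$. Neither depends explicitly on $N$.

**Proposition 1.** *For $\phi^0=0$, one can take $R=\max_{uv}\|\theta_{uv}\|_\infty$ in Example 1 and $R=\sum_e|\theta_e|$ in Example 2.*

The start $\phi^0=0$ has no double tie if every node has a unique cheapest label (Example 1), or if no edge cost is zero (Example 2).

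## 6. Fixed Points and Comparison to Other Methods

One small instance shows that neither simultaneous sending nor the condition on the start can be dropped.

**Proposition 2.** *Let $N\ge3$. Take two factors*

$$X_1=\{x\in\{0,1\}^N:\textstyle\sum_sx_s\le N-1\},\qquad X_2=\{x\in\{0,1\}^N:\sum_sx_s\le1\},$$

*with $\theta_1=(-1,\dots,-1)$, $\theta_2=0$ and constraints $\mu_1=\mu_2$. Then $D^*=-1$, and:*

*(a) The start $(\frac12,0,\dots,0)$ has no double tie, but every sequence of rounds with one sender each keeps $D\le-N/2$.*

*(b) At $(\frac12,\dots,\frac12)$ we have $D=-N/2$, and every admissible message is zero.*

Part (a) covers the algorithm of [1] with any order, partitions and weights, including adaptive and random ones. In contrast, a single swap moves this start to $(\frac12,1,0,\dots,0)$. Then $N-1$ more exchanges reach the optimum $(1,\dots,1)$.

A start with double ties can be handled at an arbitrarily small one-time loss. Choose any $0<h\le R$ and replace the opening sweep by a jump into $C=\phi^0+[0,h]^N$. This lowers $D$ by at most $Nh$. Theorems 1 and 3 then hold with $G_0+Nh$ in place of $G_0$.

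**Comparison to Subgradient Method.** The standard subgradient guarantee is $N^2R^2/\varepsilon^2$ iterations, each over all $N$ constraints. Algorithm 1 matches it up to a factor $O(\Lambda)$ while being monotone at every step. Accelerated smoothing [9] has a $1/\varepsilon$ rate, but it needs smoothed subproblem oracles and its steps need not increase $D$. Theorem 1(a) shows that monotone local steps also permit a $1/\varepsilon$ rate. We do not know whether a local rule can find such steps. We have not evaluated Algorithm 1 experimentally.

## 7. Supplementary Material

### Proof of Lemma 1

Put $y^*_{is}=y_{is}(x_i^*)$. The sign condition says that $\Delta_{is}(y_{is}^*-b)=|\Delta_{is}|\,[\![b\ne y^*_{is}]\!]$ for $b\in\{0,1\}$. The second condition of Definition 2 therefore reads

$$\sum_s|\Delta_{is}|\,[\![y_{is}(x_i)\ne y_{is}^*]\!]\le\theta_i^\phi(x_i)-\theta_i^\phi(x_i^*)\qquad\forall x_i\in X_i.\tag{4}$$

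Taking the cheapest $x_i$ with $y_{is}(x_i)\ne y^*_{is}$ gives $|\Delta_{is}|\le|m_{is}|$.

Fix any joint configuration $(x_i)_i$. If $j$ is the other factor of $s$, the entry $\Delta_{is}$ changes the total reparametrized cost by

$$\Delta_{is}\big(y_{is}(x_i)-y_{js}(x_j)\big)=|\Delta_{is}|\big([\![y_{js}(x_j)\ne y^*_{is}]\!]-[\![y_{is}(x_i)\ne y_{is}^*]\!]\big).$$

Drop the first indicator, sum over $i$ and $s$, and use (4). The new total is at least $\sum_i\theta_i^\phi(x_i^*)=D(\phi)$. So $D$ does not decrease.

By (4), $\Delta_{is}=0$ whenever two minimizers differ in $y_{is}$. Hence admissibility does not depend on the choice of $x_i^*$, and the admissible messages of a factor form a convex set containing zero. A receive step of [1] applies one such message. A send step applies a nonnegative combination, of total weight at most one, of messages of a single factor. Both are rounds with one sender. ∎

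### Proof of Lemma 2

If $m>0$, all minimizers of factor $i(s)$ have $y_{i(s)s}=0$. If $m<0$, they all have $y_{i(s)s}=1$. So $-\omega m$ has the required sign. The new difference is $(1-\omega)m$, so the minimizers stay optimal. The same holds for $j(s)$.

Up to a constant, $D(\phi+te_s)$ equals

$$\min\{0,m+t\}+\min\{0,m'-t\}=\tfrac12(m+m')-\tfrac12\big(|m+t|+|m'-t|\big).$$

The identity $|a|+|b|=\max\{|a+b|,|a-b|\}$ gives (2). By the same identity, $G(\phi+te_s)\le G(\phi)$ holds exactly when $|t-\frac{m'-m}2|\le\frac{|m|+|m'|}2$. This interval is the range of $\omega'm'-\omega m$. ∎

### Proof of Lemma 3

For each $s$, choose one of its factors $i$ with $|m_{is}|\ge\gamma$ at $\phi^0$. Visit the constraints in order. At $s$, the chosen factor sends $-\operatorname{sign}(m_{is})\xi_s$ for an arbitrary $\xi_s\in[0,h]$.

Changing a dual variable at factor $i$ by at most $h$ moves both minima in $m_{is}$ in the same direction, each by at most $h$. So when $s$ is visited, $m_{is}$ has its original sign and $|m_{is}|\ge\gamma-(d-1)h\ge h$. The step is therefore an exchange. Its direction does not depend on $\xi$, so the final points fill a cube. ∎

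### Preliminaries for Theorems 1 and 3

About the cube $C$ we use only that it has side $h\le R$, lies in $\Omega$, and satisfies $G\le G_0\le2NR$. In particular $K\ge1$.

**One-step closure.** Let $A$ be a compact subset of a box $B$. Let $A^s$ be the set of points $\phi+te_s\in B$ with $\phi\in A$ and $G(\phi+te_s)\le G(\phi)$. It is compact and contains $A$. By Lemma 2, each of its points is one exchange away from $A$.

Consider a line in direction $e_s$ that meets $A$, and let $\bar G$ be the maximum of $G$ over the points of $A$ on this line. The line meets $A^s$ in the interval $[l,r]$ of its points in $B$ with $G\le\bar G$. We have $G(l)=\bar G$ unless $l$ is the lower end of the line in $B$. Likewise $G(r)=\bar G$ unless $r$ is the upper end.

**Direction to the optimum.** Let $\Pi$ be the Euclidean projection onto $Z\cap\Omega$, and put $v(\phi)=\Pi(\phi)-\phi$. Projections are monotone and nonexpansive. So along a line in direction $e_s$, the function $v_s$ is Lipschitz with $\partial_sv_s\ge-1$.

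Almost everywhere on $\Omega\cap\{G>\varepsilon\}$, define $\psi_s=-v_s\,\partial_sG/G$. Convexity and $G(\Pi(\phi))=0$ give the first inequality below. The second follows from $|\partial_sG|\le1$, $|v_s|\le2R$ and (3).

$$\sum_s\psi_s\ge1,\qquad|\psi_s|\le K/N.\tag{5}$$

### Proof of Theorem 1(a)

Let $T=\lceil4KN\Lambda\rceil$, and suppose that every point reachable from $C$ by at most $T$ exchanges has $G>\varepsilon$. We work in the box $\Omega$ and put $V(A)=\int_AG^{-2N}$.

Let $A$ be compact and reachable from $C$ by fewer than $T$ exchanges. On an interval $[l,r]$ of $A^s$, set $f=G^{-2N}-\bar G^{-2N}\ge0$. Integration by parts gives

$$2N\int_l^r\psi_sG^{-2N}=\int_l^rv_s\,\partial_sf=[v_sf]_l^r-\int_l^rf\,\partial_sv_s\le\int_l^rG^{-2N}.$$

Here the boundary term is nonpositive. At $r$, either $f=0$, or $r$ is the upper end of $\Omega_s$ and $v_s\le0$. The end $l$ is symmetric.

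Integrating over all lines gives $\int_{A^s}\psi_sG^{-2N}\le V(A^s)/(2N)$. Together with (5),

$$V(A)\le\sum_s\int_A\psi_sG^{-2N}\le\sum_s\Big(\frac{V(A^s)}{2N}+\frac KN\big(V(A^s)-V(A)\big)\Big).$$

Rearranging,

$$\frac1N\sum_s\big(V(A^s)-V(A)\big)\ge\frac{V(A)}{2K+1}.$$

So some $s$ has $V(A^s)\ge\big(1+\frac1{2K+1}\big)V(A)\ge e^{1/(4K)}V(A)$.

Apply this $T$ times, starting from $V(C)\ge h^NG_0^{-2N}$. The final set has

$$V\ge e^{N\Lambda}h^NG_0^{-2N}=(2R)^N\varepsilon^{-2N}.$$

This is impossible for a subset of $\Omega\cap\{G>\varepsilon\}$. Adding the $N$ exchanges of the opening sweep completes the proof. ∎

### Proof of Theorem 1(b)

**Step 1: a box with a unique optimum at a corner.** Write $C=\prod_sC_s$. Choose $z\in Z$ with the least $\ell_1$-distance to $C$, and let $J=\{s:z_s\notin C_s\}$. If $J$ is empty, the opening sweep reaches $z$.

Otherwise let $B$ be the box with sides $\operatorname{conv}(C_s\cup\{z_s\})$ for $s\in J$ and $\{z_s\}$ for $s\notin J$. Every other point of $B$ is strictly closer to $C$ than $z$ is. Hence $Z\cap B=\{z\}$. The set $C\cap B$ is a $|J|$-dimensional cube of side $h$.

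Use the coordinates $u_s=|\phi_s-z_s|$ on $B$. By (3), $u_s\le HG(u)$. For $I\subseteq J$, let $B_I$ be the face of $B$ on which $u_s=0$ for all $s\notin I$. Integrals and derivatives on $B_I$ refer to the coordinates in $I$.

**Step 2: weighted volumes.** A *state* is a triple $(I,a,A)$, where $\emptyset\ne I\subseteq J$, $a>0$, and $A\subseteq B_I\cap\{G\le a\}$ is compact. Define

$$w_{I,a}(u)=\prod_{s\in I}\Big(u_s+\frac a{4N}\Big)^{-1},\qquad\pi_{I,a}(A)=\int_Aw_{I,a},\qquad\nu_{I,a}(A)=\int_{A\cap\{G>a/2\}}w_{I,a}.$$

Put $L=5NH$. Where $G\le a$, we have

$$\frac a{4N}\le u_s+\frac a{4N}\le\frac{La}{4N}.\tag{6}$$

Every state therefore satisfies $\nu\le\pi\le(\log L)^{|I|}\le L^N$.

Every state can be *trimmed* to a state $(I,a',A')$ with $A'\subseteq A$ and

$$\nu_{I,a'}(A')\ge\pi_{I,a}(A)/(2L).\tag{7}$$

Indeed, $G>0$ except at $u=0$. So for some integer $q\ge0$, the shell $2^{-q-1}a<G\le2^{-q}a$ carries at least the fraction $2^{-q-1}$ of $\pi_{I,a}(A)$. Take $a'=2^{-q}a$ and $A'=A\cap\{G\le a'\}$. By (6), each factor of $w_{I,a'}/w_{I,a}$ is at least $\max\{1,2^q/L\}$ on $A'$. This gives (7).

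**Step 3: the volume grows or the dimension drops.** Let $(I,a,A)$ be a state with $|I|\ge2$. Write $\nu=\nu_{I,a}$, and form the closures $A^s$, $s\in I$, in the box $B_I$. Put

$$\chi_s=\frac4a\Big(u_s+\frac a{4N}\Big)\partial_sG .$$

Convexity and $G(0)=0$ give $\sum_{s\in I}u_s\partial_sG\ge G$. So, almost everywhere on $\{a/2<G\le a\}$,

$$\sum_{s\in I}\chi_s\ge\frac4a\Big(G-\frac a4\Big)\ge1,\qquad|\chi_s|\le\frac LN.$$

The function $w_{I\setminus s,a}$ is constant on an interval $[l,r]$ of $A^s$. Therefore

$$\int_l^r\chi_s\,w_{I,a}\,[\![G>a/2]\!]\,du_s=\frac4a\,w_{I\setminus s,a}\,\Big[\max\{G,a/2\}\Big]_l^r .$$

If $l>0$, then $G(l)=\bar G\ge G(r)$, and the bracket is nonpositive. If $l=0$, the bracket is at most $a/2$, and the endpoint $l$ lies in $A^s\cap B_{I\setminus s}$. Hence $\int_{A^s}\chi_s\,d\nu\le2\pi_s$, where $\pi_s=\pi_{I\setminus s,a}(A^s\cap B_{I\setminus s})$. It follows that

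$$\nu(A)\le\sum_{s\in I}\int_A\chi_s\,d\nu\le\sum_{s\in I}\Big(2\pi_s+\frac LN\big(\nu(A^s)-\nu(A)\big)\Big).$$

So for some $s\in I$, one of two cases holds.

- *Growth:* $\nu(A^s)\ge(1+\frac1{2L})\nu(A)$. We pass to the state $(I,a,A^s)$.
- *Drop:* $\pi_s\ge\nu(A)/(4N)$. We pass to $(I\setminus s,a,A^s\cap B_{I\setminus s})$ and trim it. By (7), the new value of $\nu$ is at least $\nu(A)/(8NL)$.

In both cases, every point of the new set is one exchange away from $A$.

**Step 4: counting.** By (6) and $G_0\le2NR$, the state $(J,G_0,C\cap B)$ has

$$\pi\ge\Big(\frac{4Nh}{LG_0}\Big)^{|J|}\ge\Big(\frac h{LR}\Big)^N.$$

Trim it, and repeat Step 3 while $|I|\ge2$. There are at most $N-1$ drops. After a total of $p$ growth steps,

$$\Big(1+\frac1{2L}\Big)^p\Big(\frac h{LR}\Big)^N(8NL)^{-N}\le\nu\le L^N .$$

Therefore

$$p\le(2L+1)N\log\frac{8NL^3R}h\le11N^2H\log\frac{1000N^4H^3R}h.$$

So the process ends with $|I|=1$ and a nonempty set $A$. Its points differ from $z$ in at most one coordinate. By Lemma 2, one more exchange reaches $z$. The total number of exchanges is at most $N+p+(N-1)+1$. ∎

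### Proof of Theorem 3

**One line.** Fix $s$ and all coordinates other than $\phi_s$. The point $c$ does not depend on $\phi_s$. By (2), on $\Omega_s$ we have $G=\Gamma(|\phi_s-c|)$ for a convex non-decreasing function $\Gamma$. This also holds when $c$ has been moved to an end of $\Omega_s$. An iteration shrinks $|\phi_s-c|$, so it is an exchange by Lemma 2.

For $r>0$ let $P(r)=\{c-r,c+r\}\cap\Omega_s$ and $n(r)=|P(r)|$. The function $n$ is non-increasing. For almost every $r$ with $n(r)>0$ and $\Gamma(r)>\varepsilon$, the mean $\bar\psi_s(r)$ of $\psi_s$ over $P(r)$ satisfies

$$\bar\psi_s(r)\le2r\,\Gamma'(r)/\Gamma(r).\tag{8}$$

If $n(r)=2$, this follows from $v_s(c-r)-v_s(c+r)\le2r$. If $P(r)=\{c-r\}$, then $\Omega_s$ ends below $c+r$, so $v_s(c-r)\le2r$. The case $P(r)=\{c+r\}$ is symmetric.

Let $\rho$ be a bounded density of the current point, and let $\rho_s$ be the density after an update of coordinate $s$. Write $r^+=(1+\eta)r$. At each point of $P(r)$,

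$$\rho_s=\frac{1+\eta}{n(r)}\sum_{P(r^+)}\rho .$$

By Cauchy–Schwarz and $n(r^+)\le n(r)$,

$$n(r)\,\rho_s^2\le(1+\eta)^2\sum_{P(r^+)}\rho^2.\tag{9}$$

Put $U(a)=a^{8N}[\![a>\varepsilon]\!]$ and $\beta=4N\eta$. Convexity gives $\Gamma(r^+)\ge\Gamma(r)+\eta r\Gamma'(r)$. Where $\Gamma(r)>\varepsilon$, Bernoulli's inequality and (8) yield

$$U(\Gamma(r^+))\ge U(\Gamma(r))\big(1+\beta\bar\psi_s(r)\big).$$

Multiply (9) by $U(\Gamma(r^+))$ and integrate, using $dr=dr^+/(1+\eta)$. Then integrate over all lines. With $E(\rho)=\int_\Omega\rho^2U(G)$, we obtain

$$\int_{\Omega\cap\{G>\varepsilon\}}\rho_s^2\,U(G)\,(1+\beta\psi_s)\le(1+\eta)E(\rho).\tag{10}$$

**Averaging over constraints.** By (5), $|\beta\psi_s|\le4\eta K\le\frac14$. For $|x|\le\frac12$ we have $1/(1+x)\le1-x+2x^2$. So

$$\frac1N\sum_s\frac1{1+\beta\psi_s}\le1-4\eta+32\eta^2K^2\le1-2\eta.$$

The next density is $\rho^+=\frac1N\sum_s\rho_s$. By Cauchy–Schwarz, on $\{G>\varepsilon\}$,

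$$(\rho^+)^2\le(1-2\eta)\,\frac1N\sum_s\rho_s^2(1+\beta\psi_s).$$

With (10), this gives $E(\rho^+)\le(1-2\eta)(1+\eta)E(\rho)\le e^{-\eta}E(\rho)$.

**Conclusion.** The uniform density on $C$ has $E\le h^{-N}G_0^{8N}$. Let $\rho^{(T)}$ be the density after $T$ iterations. By Cauchy–Schwarz,

$$\varepsilon^{4N}\Pr[G(\phi^{(T)})>\varepsilon]\le\int_\Omega\rho^{(T)}\sqrt{U(G)}\le(2R)^{N/2}\sqrt{E(\rho^{(T)})}\le\Big(\frac{2R}h\Big)^{N/2}G_0^{4N}e^{-\eta T/2}.$$

This implies the first bound.

If $\eta\le1/(16N^2H^2)$, that bound holds for every $\varepsilon\in(0,G_0)$. For $\varepsilon=G_0e^{-\eta T/(16N)}$ it equals $(2R/h)^{2N}e^{-\eta T/4}$, which is summable in $T$. The Borel–Cantelli lemma gives the second claim. ∎

### Proof of Proposition 1

By the minimax theorem,

$$\max_{\|\phi\|_\infty\le R}D(\phi)=\min_{\mu_i\in\operatorname{conv}X_i}\ \sum_i\langle\theta_i,\mu_i\rangle+R\,\|\operatorname{res}(\mu)\|_1.\tag{11}$$

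So it suffices to make any $\mu$ feasible at an extra cost of at most $R\delta$, where $\delta=\|\operatorname{res}(\mu)\|_1$.

In Example 1, keep the node variables. Draw a label pair from $\mu_{uv}$, and use maximal couplings to change its two labels into labels with laws $\mu_u$ and $\mu_v$. The pair changes with probability at most half the $\ell_1$-residual at this edge. A change costs at most $2\|\theta_{uv}\|_\infty$. Replace $\mu_{uv}$ by the law of the new pair.

In Example 2, the triangle polytope consists of the points of $[0,1]^3$ that satisfy the three triangle inequalities. The edge variables violate each inequality by at most $\delta$. So the values $\min\{1,\mu_e+\delta\}$ satisfy all of them, at an extra cost of at most $\delta\sum_e|\theta_e|$. ∎

### Proof of Theorem 2

**One copy.** Put $n=3k+2$ and $\sigma=3^{-k}/2$. Take a path of factors with binary variables:

- for $0\le l<k$, a factor $(t_l,a_{l1},a_{l2},a_{l3})$ with $a_{l1}+a_{l2}+a_{l3}\le1+t_l$, where $t_0=0$;
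- a factor $(t_k,w,p)$ with $p\le t_k+w$;
- a factor $(b_1,b_2)$ with $b_1+b_2\ge1$.

The $n$ constraints are $a_{lq}=t_{l+1}$ for all $l,q$, together with $p=b_1$ and $p=b_2$. Call the dual variables of the last two $\phi_1$ and $\phi_2$. The cost is $w$. Each factor is defined by one inequality with coefficients $\pm1$. By total unimodularity, its convex hull is the part of the unit cube that satisfies this inequality.

For any $\mu$ in the product of these hulls,

$$t_{l+1}\le\frac{1+t_l}3+\frac13\sum_q|a_{lq}-t_{l+1}|,\qquad p\ge\frac12-\frac{|p-b_1|+|p-b_2|}2.$$

Hence $w\ge p-t_k\ge\sigma-\frac12\|\operatorname{res}(\mu)\|_1$.

A feasible point $\mu^*$ is given by $t_l=(1-3^{-l})/2$, $a_{lq}=t_{l+1}$, $p=b_1=b_2=\frac12$ and $w=\sigma$. So $D^*=\sigma$. By (11), some maximizer has $\|\phi\|_\infty\le\frac12$.

**The distance to travel.** Modify $\mu^*$ by setting $w=0$ and $p=\frac12-\sigma$. This point has cost zero. It violates only the last two constraints, each by $\sigma$. So $D(\phi)\le\sigma(|\phi_1|+|\phi_2|)$, and

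$$G(\phi)\le\sigma/2\quad\Longrightarrow\quad|\phi_1|+|\phi_2|\ge\tfrac12.\tag{12}$$

**The length of a step.** Since $\mu^*$ is feasible and optimal,

$$G(\phi)=\sum_i\Big(\theta_i^\phi(\mu_i^*)-\min_{X_i}\theta_i^\phi\Big).$$

All terms are nonnegative. If $y_{is}(\mu_i^*)=\frac12$, the term of factor $i$ is at least $|m_{is}|/2$. So $|m|+|m'|\le2G(\phi)$ on each of the last two constraints. By Lemma 1, a round changes each of $\phi_1,\phi_2$ by at most $2G(\phi)$.

**The start.** Draw $\phi$ uniformly from $[-\sigma/n,\sigma/n]^n$. The difference $m_{i(s)s}$ equals $\phi_s$ plus a function of the other coordinates. So $|m_{i(s)s}|<\sigma/(2n^2)$ has probability at most $1/(2n)$. By a union bound, this cube contains a point $\phi^0$ with margin at least $\sigma/(2n^2)$.

Since $G(0)=\sigma$, we have $G(\phi^0)\le2\sigma$. Also $|\phi_1^0|+|\phi_2^0|\le\frac14$. By monotonicity, every later change of $\phi_1$ or $\phi_2$ has size at most $4\sigma$. By (12), reaching $G\le\sigma/2$ takes at least $1/(16\sigma)$ changes.

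**Many copies.** Take $M$ disjoint copies, each started at $\phi^0$. Then $R=1$ is valid, $\varepsilon=M\sigma/4<G_0\le8\varepsilon$, and $d\le6$. Hence $\Lambda=O(k)$. Also $NR/\varepsilon=8n3^k$, so $k\le\log(NR/\varepsilon)$.

A round restricts to a round on each copy. If the total gap is at most $\varepsilon$, at least $M/2$ copies have gap at most $\sigma/2$. The number of changes is therefore at least

$$\frac M{32\sigma}=\frac{N^2R}{128\,n^2\varepsilon}.\qquad∎$$

### Proof of Proposition 2

The primal problem minimizes $-\sum_s\mu(s)$ subject to $\mu\ge0$ and $\sum_s\mu(s)\le1$. So $D^*=-1$. The reparametrized costs are $\theta_1^\phi(x)=\sum_s(\phi_s-1)x_s$ and $\theta_2^\phi(x)=-\sum_s\phi_sx_s$.

Put $\tau(\phi)=\max\{0,\phi_1,\dots,\phi_N\}$. Whenever $\tau\le\frac12$,

$$D(\phi)\le(N-1)(\tau-1)-\tau\le-N/2,$$

$$m_{1s}=\phi_s-\max_{t\ne s}\phi_t,\qquad m_{2s}=\max\{0,\max_{t\ne s}\phi_t\}-\phi_s .$$

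At $(\frac12,\dots,\frac12)$ all differences vanish and $D=-N/2$. With Lemma 1, this proves (b).

At $(\frac12,0,\dots,0)$ we have $|m_{1s}|=\frac12$ for every $s$, so there is no double tie. For (a), it remains to show that one sender cannot increase $\tau$ when $\tau\le\frac12$. Let $\phi'$ be the point after the message.

- Suppose factor 1 sends. Its minimizer has exactly one zero, say at $q$. The sign condition gives $\phi'_q\le\phi_q$. The minimizer stays optimal, so $\phi'_s\le\phi'_q$ for all $s$.
- Suppose factor 2 sends with minimizer $e_q$. The same two inequalities hold, for the same reasons.
- Suppose factor 2 sends with minimizer $0$. This minimizer stays optimal, so $\phi'\le0$.

In every case $\tau(\phi')\le\tau(\phi)$. ∎
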